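# Moments Do Not Determine Congestion in Large Multiclass Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Models used for performance evaluation commonly retain only the mean and variance of each service time. We show that in large multiclass networks no finite number of moments determines steady-state congestion, even to within a constant factor.

We consider feedforward networks with Poisson arrivals and fixed routes. The stations are single servers of arbitrary speeds. They share one service-time law up to scale, and use a non-preemptive discipline, such as FIFO, that ignores routes and service times. If the law is exponential, Kelly's formula gives the mean queue length $\rho/(1-\rho)$ at a station with load $\rho$.

For *every* other law on $(0,\infty)$ with an exponential moment, constant service included, we construct networks in which all loads are arbitrarily small and one mean queue length is arbitrarily large. Under FIFO, with some loads close to one, the total population can be as large as a constant times $K^{3/2}/\log K$, where $K$ is the value given by Kelly's formula.

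The cause is a failure of reciprocity. With non-exponential service, one stream of jobs can delay a second more than the second delays the first. Three such streams, coupled cyclically, amplify Poisson noise into a macroscopic oscillation.

## 1 Introduction

This paper is about how much must be known of the service times in a large network in order to predict its performance.

The usual answer is two moments. This is the premise of decomposition methods [21], of Brownian models, and of the 2-parameter model that Henderson, Meyn and Tadić [10] proposed for evaluating and selecting policies in large multiclass networks. Its justification comes from heavy-traffic theory. For a *fixed* feedforward multiclass network the diffusion limit involves only means and variances [17]. For a fixed single-class network there are also steady-state limit theorems and moment bounds [6, 8].

These results do not address the dependence on network size. For a large network one would like to know, at least, that a two-moment prediction has the right order of magnitude.

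The most favorable test case is a feedforward FIFO network with Poisson arrivals, in which the service-time law at a station is the same for all routes. Such a network is stable whenever its loads are below one. With exponential service the mean queue length at Station $i$ is exactly $\rho_i/(1-\rho_i)$, whatever the size of the network [12]. This formula is routinely applied to networks with other service laws, in particular to packet networks [13].

We prove that it is not robust to any light-tailed change of law. *Among laws on $(0,\infty)$ with an exponential moment, the exponential is the only one for which mean queue lengths in these networks can be bounded in terms of the maximal load.* For any other law, a network whose stations are all idle 99% of the time can contain an arbitrarily long mean queue. The law may share any prescribed number of moments with the exponential. It may also be a point mass, so that removing all service variability makes matters worse by an unbounded factor. The networks are large and specially designed, and their stations have widely differing speeds.

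The closest earlier work is that of Harchol-Balter and Wolfe [9]. They showed that under Markovian routing the exponential network bounds the mean delay of the network with constant service times, and they gave a multiclass example in which this inequality fails. The device of letting two jobs meet repeatedly in light traffic goes back to that example. Here we show that the inequality cannot be restored by any multiplicative constant.

Other known departures from two-moment or product-form behavior have different causes. Stability under a priority policy can depend on the distributions [4]. Large symmetric networks can oscillate [19]. Both phenomena involve priorities and feedback. Long single-class lines, viewed as last passage percolation, can misbehave when the service times have little more than a finite variance [7, 2]. Our networks have no priorities, no feedback and no heavy tails.

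The mechanism has an analog in statistical physics. For particle systems with several conservation laws, product-form equilibria imply a reciprocity relation, which makes the hydrodynamic equations hyperbolic [20]. Three species with a cyclically asymmetric interaction can instead separate spontaneously [5]. We show that every non-exponential law breaks reciprocity in a two-station network, and that the resulting instability can be realized in the steady state of a finite network.

Section 2 describes the model and states the results. Section 3 constructs a cell with gain greater than one, and Section 4 shows that layers of such cells amplify noise. Section 5 converts the resulting oscillation into congestion. Section 6 contains conclusions and open problems.

## 2 Network models & main results

### 2.1 The model

**The Feedforward Network.** There are finitely many numbered single-server stations and finitely many routes, each an increasing sequence of stations. Jobs enter the routes according to independent Poisson processes. Service times are independent, and those at Station $i$ are distributed as $S/\mu_i$, where $S$ has law $F$. The load $\rho_i$ is the total arrival rate of the routes through Station $i$, divided by $\mu_i$. We always require $\rho_i<1$.

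Two assumptions are in force throughout.

**A1** $S>0$ a.s., $\mathsf E[S]=1$, and $\mathsf E[e^{\theta S}]<\infty$ for some $\theta>0$.

**A2** The jobs at a station stand in a line, and the job in position 1 is served without interruption. A job that finds $k\ge1$ jobs present is inserted in position $j\in\{2,\dots,k+1\}$ with a probability depending only on $(j,k)$.

Assumption A2 covers FIFO, non-preemptive LIFO and service in random order.

Each job carries independent marks that determine its service times and all of its random choices. Loynes' construction [16], applied station by station, gives a stationary and ergodic version of the network. We always work with this version, and write $Q_i$ for the number of jobs at Station $i$. Random routing choices are allowed, since they amount to splitting a Poisson stream among finitely many routes.

The *Kelly value* of the network is
$$K:=\sum_i\frac{\rho_i}{1-\rho_i}.$$
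If $F$ is exponential then $\mathsf E[Q_i]=\rho_i/(1-\rho_i)$ for each $i$ [12, Section 3.1].

### 2.2 Results

**Theorem 2.1** *Fix a non-exponential law $F$ and a discipline satisfying A1 and A2.*

(i) *For every $\rho\in(0,1)$ and $q<\infty$ there is a network with $\max_i\rho_i\le\rho$ and $\max_i\mathsf E[Q_i]\ge q$.*

(ii) *There are $\rho_0<1$, $c>0$ and a sequence of networks with $K\to\infty$ and $\max_i\rho_i\le\rho_0$, such that*
$$\max_i\mathsf E[Q_i]\ge cK/\log K .$$

(iii) *If the discipline is FIFO, there are $c>0$ and a sequence of networks with $K\to\infty$, such that*
$$\sum_i\mathsf E[Q_i]\ge cK^{3/2}/\log K .$$

In (iii) some of the loads approach one.

**Corollary 2.2** *Fix $k\ge1$ and consider FIFO networks satisfying A1. No approximation that depends only on the routes, the rates and the first $k$ moments of $F$ is accurate to within a constant factor for all such networks. This holds for the total mean population. It also holds for individual mean queue lengths, even when all loads are below a given $\rho>0$.*

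**Proof.** Gauss–Laguerre quadrature gives a law with finite support in $(0,\infty)$ whose first $k$ moments are those of the unit exponential. The approximation returns the same value for the two laws. By Theorem 2.1 the ratio of the true values is unbounded. ∎

The case $k=2$ includes every recipe that builds a 2-parameter or Brownian model from means and variances.

There is also a consequence for policy selection. Under processor sharing the total mean population equals $K$ for every $F$ [12, 1]. The exponential model therefore rates FIFO and processor sharing as equally good. For any other law satisfying A1, Theorem 2.1 (iii) shows that FIFO can be worse by an unbounded factor.

### 2.3 Notation and transport delays

The letters $c,C$ denote positive constants that may change from line to line. For a stationary vector process $u$ we write $\|u\|_p=\mathsf E[|u(0)|^p]^{1/p}$, with $|\cdot|$ the Euclidean norm. For any locally integrable $u$ we set
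$$u^*(t):=\sup_{s\ge1}\frac1s\int_{t-s}^t|u(y)|\,dy .$$

We use two forms of the maximal ergodic inequality [14]. First, $\|u^*\|_p\le C\|u\|_p$ for $p\ge2$, with an absolute constant. Second, a stationary random measure $\Xi$ of rate $r$ satisfies $\mathsf P\{\sup_{s\ge1}s^{-1}\Xi(-s,0]>x\}\le 2r/x$.

It is convenient to build *networks with delays*. In these, each visit to a station is preceded by an independent transport delay. Its law is bounded, has a density, and may depend on the route and the step. The mean number of jobs in transit is then added to $K$. Such delays can always be removed.

**Lemma 2.3** *Let $\mathcal N$ be a network with delays. There are networks $\mathcal N_r$ without delays such that, as $r\to\infty$:*

(i) *$\mathcal N_r$ contains the stations of $\mathcal N$ with their original loads, its other loads tend to zero uniformly, and $K(\mathcal N_r)\to K(\mathcal N)$.*

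(ii) *Under a suitable coupling, with probability tending to one, each original station has the same queue length at time $0$ in both networks, and the same jobs leave it during $(0,1]$.*

**Proof.** Write a delay as $d(U)$, where $d$ is its quantile function and $U$ is uniform on $(0,1)$. Replace it by $r$ parallel lines. Line $l$ consists of $r$ stations in series, each with mean service time $d(l/r)/r$. The job takes line $\lceil rU\rceil$. The new loads are $O(r^{-2})$, and their sum converges to the mean number in transit. This gives (i).

Use the same arrivals and marks in both networks. Call the entrance or exit of a delay or station *faithful* if, for every $\eta>0$, the rate of jobs whose two passage times differ by more than $\eta$ tends to zero. By stationarity this rate is the same whichever of the two times is used for counting. The entrance to the network is faithful. We proceed along the routes in the order of the stations.

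Consider a delay with a faithful entrance. The mean number of occupied lines at a fixed time is at most the sum of their loads, which is bounded. Each arriving job picks its line uniformly, independently of the past. Hence, with probability tending to one, all jobs arriving in a bounded window find their lines empty. Such a job never waits, and its transit time converges to $d(U)$ in probability by the law of large numbers. By dominated convergence the exit is faithful.

Now consider Station $i$, with a faithful entrance. Call a job *displaced* if its two arrival times differ by more than $1$. The rate of work brought by displaced jobs tends to zero. By the maximal inequality, with probability tending to one, their work in $\mathcal N_r$ during $(-s,0]$ is at most $(1-\rho_i)s/2$ for all $s\ge1$. Every other job arriving during $(-s,0]$ in $\mathcal N_r$ arrives during $(-s-1,1]$ in $\mathcal N$.

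By the ergodic theorem, the station is therefore empty at some time in $[-\ell,0]$ in each network, with probability close to one when $\ell$ and then $r$ are large. On this event we may start both stations empty at time $-\ell$. In the window $[-\ell,2]$ the arrival times converge in probability. In $\mathcal N$, almost surely no arrival coincides with another arrival or with a service completion, because the delays have densities. So the order of events agrees with probability tending to one, and the event times converge. This gives (ii) for Station $i$, and by dominated convergence its exit is faithful. ∎

The lemma gives no bound on the number of added stations. If transport delays are retained, the networks constructed for Theorem 2.1 (ii) and (iii) have $O(K)$ stations.

## 3 A Non-Reciprocal Cell

### 3.1 Construction

**The Cell.** Fix $\tau>0$, to be chosen in Section 3.3.

(i) A *coupler* consists of two stations in series, each with mean service time $1$, joined by two lanes. A job in lane 1 travels between the stations for a time uniform on $(\tau,\tau+1)$. A job in lane 2 travels for a time uniform on $(0,1)$.

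(ii) A *cell* consists of three couplers, indexed by $\mathbb Z_3$. Each job has a color $i\in\mathbb Z_3$. With equal probabilities it uses lane 1 of coupler $i$ or lane 2 of coupler $i-1$.

The cell is invariant under cyclic shifts of the colors. Let $X(t)\in\mathbb R^3$ count the departures of each color during $(t-1,t]$.

A job's *requirement* $Z$ is the sum of its two service times and its travel time. Let $V$ be the workload of a fictitious unit-rate server that receives these requirements. While the cell is occupied, its total remaining requirement decreases at rate at least one. Hence the cell is empty whenever $V=0$. Unlike the cell, $V$ is monotone in the set of arriving jobs.

Call an input *independent* if it is a Poisson process, or a superposition of independent processes with at most one point each. Fix $\lambda_0\in(0,\frac14)$ such that $4\lambda_0(\mathsf E[e^{\theta Z}]-1)\le\theta/4$.

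Suppose that an independent input has at most $4\lambda_0s$ expected arrivals in some interval, and insert up to two further jobs at fixed times. Chernoff's bound gives
$$\mathsf P\{\text{total requirement arriving in the interval}\ge z\}\le Ce^{\theta(s/4-z)}. \tag{1}$$
An independent input is *tame at $t$* if it has at most $4\lambda_0s$ expected arrivals in $[t-s,t]$ for every $s\ge1$.

**Lemma 3.1**

(i) *For any input, $\mathsf E[e^{c|X(t)|}]\le C$.*

(ii) *Suppose that the input is tame at $t$, and insert up to two jobs. There is a random $L$ with $\mathsf P\{L>\ell\}\le Ce^{-c\ell}$ such that, for this set of jobs and for each of its subsets, $X(t)$ is unaffected by deleting jobs that arrive before $t-L$.*

(iii) *Suppose that the input is Poisson with total intensity at most $4\lambda_0$, and insert up to two jobs. The length of the busy period of $V$ containing a given time exceeds $\ell$ with probability at most $Ce^{-c\ell}$.*

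**Proof.** The services begun at a station after time $t-1$ have i.i.d. durations. The number of its departures in $(t-1,t]$ is thus at most one plus a renewal count. This proves (i).

For (ii), let $L$ be the least positive integer such that the requirement arriving in $[t-s,t]$ is below $s-1$ for all $s\ge L$. The tail bound follows by summing (1) over integer lengths. In Loynes' formula for $V(t-1)$ the supremum is attained in $[t-L,t-1]$. So $V$ vanishes just before some time in this interval. By monotonicity it vanishes there for every subset of the jobs.

For (iii), a busy period of length greater than $\ell$ lies in an interval with integer endpoints, of some length $k>\ell$, that receives requirement at least $k-2$. At most $k+1$ such intervals contain the given time. Sum (1) over these intervals and over $k$. ∎

### 3.2 Linear response

Let $0<\lambda\le\lambda_0$, and give the cell a Poisson input of rate $\lambda$ in each color. Then $\mathsf E[X(t)]=\lambda\mathbf 1$. Define the matrix kernel $T$ by
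$$T_{ij}(t):=\text{the expected change in }X_i(t)\text{ when a job of color }j\text{ is inserted at time }0 .$$
It vanishes for $t<0$. Lemma 3.1 and the Cauchy–Schwarz inequality give $|T(t)|\le Ce^{-ct}$. In particular $|(T*u)(t)|\le Cu^*(t)$.

**Lemma 3.2** *If the input is Poisson with intensity $\lambda\mathbf 1+u(\cdot)$, and $u^*(t)\le\lambda/2$, then*
$$\big|\mathsf E[X(t)]-\lambda\mathbf 1-(T*u)(t)\big|\le C\,u^*(t)^2 .$$

**Proof.** For $0\le z\le1$ the intensity $\lambda\mathbf 1+zu$ is tame at $t$. First discard all arrivals before $t-\ell$, and let $f(z)$ be the resulting mean of $X(t)$.

Let $D_{s,j}$ denote the change caused by inserting a job of color $j$ at time $s$. Termwise differentiation of the Poisson series (see [15]) gives
$$f'(z)=\sum_j\int u_j(s)\,\mathsf E_z[D_{s,j}X(t)]\,ds,$$
$$f''(z)=\sum_{j,j'}\iint u_j(s)u_{j'}(s')\,\mathsf E_z[D_{s,j}D_{s',j'}X(t)]\,ds\,ds' ,$$
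with integrals over $[t-\ell,t]$.

By Lemma 3.1 (ii), the second difference vanishes if $\min(s,s')<t-L$. Its expectation is therefore at most $Ce^{-c(t-s)-c(t-s')}$ in norm. Hence $|f''(z)|\le Cu^*(t)^2$, uniformly in $z$ and $\ell$. Apply Taylor's formula and let $\ell\to\infty$, using Lemma 3.1 for dominated convergence. ∎

### 3.3 The gain

Write $\hat f(\omega)=\int e^{-\mathrm i\omega t}f(t)\,dt$, and let $\varphi$ be the indicator of $[0,1)$. The matrix $T(t)$ is circulant. A fixed unitary matrix therefore diagonalizes it, and the diagonal entries are
$$T^{(l)}:=\sum_{j\in\mathbb Z_3}e^{2\pi\mathrm i\,lj/3}\,T_{0j},\qquad l\in\mathbb Z_3 .$$
The *gain* of the cell is $G:=\max_{l,\omega}|\hat T^{(l)}(\omega)|$.

**Proposition 3.3**(i) *$\hat T(0)$ is the identity matrix, and $|\hat T(\omega)|\le C|\hat\varphi(\omega)|$.*

(ii) *If $F$ is not exponential, there is $\tau>0$ such that $G>1$ for all sufficiently small $\lambda>0$.*

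**Proof.** An inserted job adds one departure, and shifts the departures of some jobs in its own busy period of $V$. By Mecke's formula [15] and Lemma 3.1 (iii), the expected number of these jobs and the expected sum of their absolute shifts are finite. Thus $T_{ij}$ is the convolution of $\varphi$ with a finite signed measure of total mass $\delta_{ij}$. This proves (i).

Let $J_{ij}=\int t\,T_{ij}(t)\,dt$. For $i\ne j$, this is the expected total delay that one inserted job of color $j$ imposes on the jobs of color $i$. We have $\hat T_{0j}(\omega)=\delta_{0j}-\mathrm i\omega J_{0j}+O(\omega^2)$, and $J_{02}=J_{10}$ by symmetry. Consequently,
$$|\hat T^{(1)}(\omega)|^2=1+\sqrt3\,(J_{01}-J_{10})\,\omega+O(\omega^2). \tag{2}$$
It suffices to show that $J_{01}\ne J_{10}$. We use a light-traffic calculation in the manner of [18].

By Mecke's formula, $J_{ij}/\lambda$ is the integral over $s$ of the expected delay that a job of color $j$ inserted at $0$ imposes on a job of color $i$ inserted at $s$. By Lemma 3.1 (iii) the integrand is bounded by $Ce^{-c|s|}$, uniformly in $\lambda\le\lambda_0$. As $\lambda\to0$ it converges to its value when no other jobs are present. Jobs of colors $0$ and $1$ use the same coupler with probability $1/4$. Therefore
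$$\lim_{\lambda\to0}\frac{J_{01}-J_{10}}\lambda=\frac{I_1-I_2}4 .$$
Here two jobs, one in each lane, visit an otherwise empty coupler. The number $I_l$ is the expected waiting time of the job in lane $l$, integrated over the difference of the two arrival times.

By symmetry, the first station contributes equally to $I_1$ and $I_2$. If the jobs arrive there a time $s>0$ apart, they leave a time $(s-S)^++S'$ apart, where $S,S'$ are their service times. The expected image of Lebesgue measure on $(0,\infty)$ under this map is
$$\mathsf E[S]\,F(dy)+F(y)\,dy=dy+\nu(dy),\qquad \nu(dy):=F(dy)-(1-F(y))\,dy .$$
*The measure $\nu$ is zero if and only if $F$ is exponential.* Extend it to an even measure on $\mathbb R$.

Suppose that the lane 1 job reaches the second station a time $y\in\mathbb R$ after the lane 2 job. Its expected wait there, minus that of the other job, is
$$\psi(y):=\operatorname{sign}(y)\,\mathsf E[(S-|y|)^+].$$
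This function is odd and integrable. Let $\Delta(y)=(1-|y|)^+$ be the density of the difference of two uniform variables. Since $\int\psi=0$, the Lebesgue part contributes nothing, and
$$I_1-I_2=(\psi*\Delta*\nu)(\tau).$$

By A1 the transforms $\hat\psi$, $\hat\Delta$ and $\hat\nu$ are real-analytic, and none vanishes identically. Their product is therefore not identically zero. Hence $\psi*\Delta*\nu$ is a nonzero continuous odd function, and it is nonzero at some $\tau>0$. ∎

For example, when $S\equiv1$ the choice $\tau=2$ gives $I_1-I_2=1/8$.

From now on $\tau$ and $\lambda$ are fixed so that $G>1$. The rate $\lambda$ may be as small as we please. Constants may depend on these choices, but not on the parameter $N$ introduced next.

## 4 Amplification of Noise

**The Amplifier.** Jobs of each color arrive as a Poisson process of rate $N\lambda$. They pass through successive *layers*, each consisting of $N$ cells. In every layer a job chooses a cell uniformly at random, and reaches it after a delay uniform on $(0,1)$.

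This is a feedforward network with delays, and every station has load $\lambda$. Let $N\Lambda_k(t)\in\mathbb R^3$ count the jobs of each color that leave layer $k$ during $(t-1,t]$. Layer $0$ is the exogenous source. The process
$$u_k:=\Lambda_k-\lambda\mathbf 1$$
is stationary with mean zero, and $u_0$ is of order $N^{-1/2}$.

**Theorem 4.1** *There are constants $a,h\in(0,1)$ and $B\ge\lambda$, and integers $k_N$ of order $\log N$, with the following properties for all large $N$. Let $\Gamma_N$ be the color $0$ component of $\Lambda_{k_N}$. Then,*

(i) $\mathsf P\{\Gamma_N(0)\ge\lambda+a\}\ge a$;

(ii) $\mathsf E\big[\,|(\varphi*\Gamma_N)(h)-(\varphi*\Gamma_N)(0)|^2\big]\ge a$;

(iii) $\|(\Gamma_N-B)^+\|_4\le CN^{-1/2}$.

The proof adapts the classical passage from linear to nonlinear instability [11] to stationary random signals.

Let $\mathcal F_k$ be generated by the entire output processes of layers $0,\dots,k$. Given $\mathcal F_k$, the input to a cell in layer $k+1$ is independent in the sense of Section 3.1, with intensity $\Lambda_k(\cdot)$. Call a time $t$ *good* for this layer if $u_k^*(t)\le\lambda/2$. The input is then tame at $t$.

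Set $\xi_0=u_0$, and define $\xi_{k+1}$ and $r_{k+1}$ by
$$\xi_{k+1}(t):=\mathbb I\{t\text{ is good}\}\big(\Lambda_{k+1}(t)-\mathsf E[\Lambda_{k+1}(t)\mid\mathcal F_k]\big),$$
$$u_{k+1}=T*u_k+\xi_{k+1}+r_{k+1}. \tag{3}$$

**Step 1: The noise.** We claim that, for $p\ge2$,
$$\mathsf E\Big[\big|\Lambda_{k+1}(t)-\mathsf E[\Lambda_{k+1}(t)\mid\mathcal F_k]\big|^p\,\Big|\,\mathcal F_k\Big]^{1/p}\le CpN^{-1/2}, \tag{4}$$
and that, for any matrix kernel $\chi\in L^1\cap L^2$,
$$\|\chi*\xi_{k+1}\|_p\le Cp\,\big(N^{-1/2}\|\chi\|_{L^2}+N^{-2/3}\|\chi\|_{L^1}\big). \tag{5}$$

The cells are dependent, since each job visits exactly one of them. To handle this we use the inequality of Carlen, Lieb and Loss [3]: if $\pi$ is a uniform permutation of $\{1,\dots,N\}$ and $f_i\ge0$, then
$$\mathsf E\prod_if_i(\pi(i))\le\prod_i\mathsf E[f_i(\pi(i))^2]^{1/2}.$$
Represent the choice of one job by the indicators $\mathbb I\{\pi(i)=1\}$, and apply the inequality to one job after another. We obtain $\mathsf E\prod_if_i(A_i)\le\prod_i\mathsf E[f_i(A_i)^2]^{1/2}$, where $A_i$ is the set of jobs sent to cell $i$. This extends to countably many jobs by martingale convergence and Fatou's lemma.

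Given the sets $A_i$, the cells are independent. Work conditionally on $\mathcal F_k$, and let $Y_1,\dots,Y_N$ be the same centered functional of the $N$ cells. Taking $f_i(A_i)=\mathsf E[e^{zY_i}\mid A_i]$ gives
$$\mathsf E\big[e^{z\sum_iY_i}\big]\le\mathsf E[e^{2zY_1}]^{N/2}.$$

Suppose that $\operatorname{Var}Y_1\le s^2$ and $\mathsf E[e^{|Y_1|/b}]\le C$. For $|z|\le1/(4b)$ the right-hand side is at most $\exp(Nz^2s^2+CN|z|^3b^3)$. The choices $z=\pm\frac14(N^{1/2}s+N^{1/3}b)^{-1}$ then yield
$$\mathsf E\Big[\Big|\frac1N\sum_iY_i\Big|^p\Big]^{1/p}\le Cp\,(N^{-1/2}s+N^{-2/3}b). \tag{6}$$
With Lemma 3.1 (i), this proves (4).

For (5), take $Y_i$ to be a coordinate of
$$\int\chi(-t)\,\mathbb I\{t\text{ is good}\}\,(X(t)-\mathsf E[X(t)])\,dt,$$
computed for cell $i$. By Jensen's inequality we may take $b=C\|\chi\|_{L^1}$.

Since the entry delays are at most one, the inputs to a cell during $(-\infty,t']$ and $(t'+1,\infty)$ are independent. The count $X(t')$ depends only on the former. If $t>t'+1$ is good, then by Lemma 3.1 (ii), $X(t)$ equals a function of the latter except with probability $Ce^{-c(t-t')}$. Thus the covariances of $X(t)$ and $X(t')$ are at most $Ce^{-c|t-t'|}$ at good times. We may therefore take $s=C\|\chi\|_{L^2}$, and (6) gives (5).

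The same bounds hold for $\xi_0$, because the source is a superposition of $N$ independent Poisson processes.

**Step 2: The remainder.** Let $t$ be good. Given $\mathcal F_k$, each job reaches a given cell during $[t-\ell,t]$ with some probability $q_j\le1/N$, and $\sum_jq_j\le4\lambda\ell$. By Le Cam's inequality, the input in this window is within total variation distance $\sum_jq_j^2\le4\lambda\ell/N$ of a Poisson input with the same intensity.

Take $\ell=C\log N$. By Lemma 3.1 (ii), the two versions of $X(t)$ can be coupled to agree except with probability $CN^{-1}\log N$. By Lemma 3.1 (i) and Hölder's inequality, their means differ by at most $CN^{-2/3}$. Lemma 3.2 now gives
$$|r_{k+1}(t)|\le Cu_k^*(t)^2+CN^{-2/3}.$$

If $t$ is not good, then $u_k^*(t)>\lambda/2$ and $|r_{k+1}(t)|\le|u_{k+1}(t)|+Cu^*_k(t)$. By (4) and Lemma 3.1 (i), the conditional $L^p$ norm of $u_{k+1}(t)$ is bounded when $p\le\sqrt N$.

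Combine the two cases and apply the maximal inequality. For $0<\beta\le1$ and $2\le p\le\sqrt N$,
$$\|r_{k+1}\|_p\le C\|u_k\|_{(1+\beta)p}^{1+\beta}+CN^{-2/3}. \tag{7}$$

**Step 3: Comparison with the linear system.** Choose $\beta\in(0,\frac14]$ with $1+\beta<G$, and then $g,\bar g$ with
$$1+\beta<g<G<\bar g<g^{1+\beta}.$$
Let $T^{*k}$ be the $k$-fold convolution. The spectral radius of an element of $L^1(\mathbb R)$ is the supremum of the modulus of its Fourier transform. Hence $\|T^{*k}\|_{L^1}\le C\bar g^k$.

Set $s_0=1$, and for $k\ge1$ define $s_k>0$ by
$$s_k^2:=\|T^{*k}\|_{L^2}^2=\frac1{2\pi}\sum_l\int|\hat T^{(l)}(\omega)|^{2k}\,d\omega .$$
This sequence is log-convex for $k\geq1$, and $s_k^{1/k}\to G$. So $s_{k+1}/s_k$ increases to $G$. With $\sigma_k:=N^{-1/2}s_k$, it follows that
$$\sigma_j\le Cg^{j-k}\sigma_k\quad(j\le k),\qquad\sigma_{k+1}\le C\sigma_k . \tag{8}$$

For a small $\epsilon\in(0,1)$, let $k_N$ be the first $k$ with $\sigma_k\ge\epsilon$. Then $k_N$ is of order $\log N$, and $\sigma_{k_N}\le C\epsilon$ for large $N$. The constants in this step do not depend on $\epsilon$.

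For $k\le k_N$ we have $g^k\le C\sqrt N$. Hence
$$N^{-2/3}\bar g^k\le CN^{-1/6}g^{\beta k}\sigma_k\le CN^{-1/24}\sigma_k . \tag{9}$$

Let $v_k:=\sum_{j=0}^kT^{*(k-j)}*\xi_j$ be the solution of (3) without the remainders. By (4), (5), (8) and (9), there is a constant $C_1$ such that
$$\|v_k\|_p\le C_1p\,\sigma_k,\qquad k\le k_N,\ p\ge2 .$$

Put $p_k:=4(1+\beta)^{k_N-k}$. Since $1+\beta<g$, (8) gives $p_k\sigma_k\le C\epsilon$. In particular $p_0\le\sqrt N$ when $\epsilon$ is small. We prove by induction on $k\le k_N$ that
$$\|u_k\|_p\le2C_1p\,\sigma_k,\qquad2\le p\le p_k . \tag{10}$$

This holds for $k=0$, since $u_0=v_0$. Assume it for all $j<k$, and let $2\le p\le p_k$. Then $(1+\beta)p\le p_j$ for all $j<k$. By (3), (7) and Minkowski's inequality,
$$\|u_k-v_k\|_p\le C\sum_{j<k}\bar g^{\,k-1-j}\big[(p\sigma_j)^{1+\beta}+N^{-2/3}\big].$$
Using (8), (9) and $\bar g<g^{1+\beta}$, we obtain
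$$\|u_k-v_k\|_p\le C(\epsilon^\beta+N^{-1/24})\,p\,\sigma_k . \tag{11}$$
For small $\epsilon$ and large $N$ this proves (10). Thus (11) also holds for all $k\le k_N$.

**Step 4: The lower bound.** Consider the set
$$\Omega:=\{\omega:\max_l|\hat T^{(l)}(\omega)|\ge g\}.$$
By Proposition 3.3 (i) it is compact, and it contains neither $0$ nor a zero of $\hat\varphi$. So for a small fixed $h$, the kernel $\chi_0:=\varphi(\cdot+h)-\varphi$ satisfies $|\hat\chi_0\hat\varphi|\ge c$ on $\Omega$. The complement of $\Omega$ contributes at most $g^{2k-2}s_1^2=o(s_k^2)$ to $s_k^2$.

The processes $\xi_j$ are martingale differences for $(\mathcal F_j)$, so the terms of $\chi_0*v_k$ are orthogonal. Keep only the term with $\xi_0$, and use the variance formula for a Poisson integral. For large $k$,
$$\|\chi_0*v_k\|_2^2\ge\frac\lambda{2\pi N}\sum_l\int|\hat\chi_0\hat\varphi|^2\,|\hat T^{(l)}|^{2k}\,d\omega\ge c\,\sigma_k^2 .$$

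Fix $\epsilon$ so small that, by (11), $\|\chi_0*u_{k_N}\|_2\ge c\epsilon$ for large $N$. The three colors have the same law, so this proves (ii). Part (iii) follows from (4) and Lemma 3.1 (i).

Finally, $Y:=\Gamma_N(0)-\lambda$ has mean zero. Its second moment is bounded below by (ii), and its fourth moment is bounded above by (iii). Hölder's inequality gives $\mathsf E[Y^+]=\frac12\mathsf E|Y|\ge c$. The Cauchy–Schwarz inequality then gives (i), after reducing $a$. ∎

## 5 From Oscillation to Congestion

The jobs of color $0$ that leave the last layer form the *signal*, a stream of rate $\lambda N$. The other colors leave the network.

In Sections 5.1 and 5.2 we first apply Lemma 2.3 to the amplifier. This gives a network without delays, with loads at most $\lambda$, and with Kelly value of order $N\log N$. By Theorem 4.1 (i), the event
$$A:=\{\text{at least }(\lambda+a)N\text{ signal jobs are emitted during }(0,1]\}$$
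has probability at least $a/2$ in this network.

### 5.1 A single long queue

**Proof of Theorem 2.1 (ii).** Send the signal to one further station, with service rate $(\lambda+a/2)N$. Its load $\lambda/(\lambda+a/2)$ does not depend on $N$.

With probability tending to one it completes at most $(\lambda+3a/4)N$ services during $(0,1]$. If $A$ also occurs, it holds at least $aN/4$ jobs at time $1$. Its stationary mean queue length is therefore at least $cN$, while $K$ is of order $N\log N$. ∎

### 5.2 The total population

A burst in a thin stream can pass through a fast station almost intact, and still leave a backlog there. One burst can thus be used many times.

**Proof of Theorem 2.1 (iii).** Let $m=\lceil\sqrt{N\log N}\rceil$. Send the signal through $m$ FIFO stations in series, each with service rate
$$\mu=(m+\lambda+a/4)N .$$
Each of these stations also serves its own Poisson cross traffic of rate $mN$, which then leaves. Each contributes $4(m+\lambda)/a$ to the Kelly value. So $K$ remains of order $N\log N$.

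Let $V_j$ be the workload at the $j$th new station, and let $Y_j=\max_{0\le t\le2}V_j(t)$. Tag the first $\lceil(\lambda+a)N\rceil$ signal jobs emitted after time $0$. In terms of the normalized service times at the $j$th station, define
$$\zeta_j:=\Big|\sum_{\text{tagged jobs}}(S-1)\Big|+\sup_{0\le s\le t\le3}\Big|\sum_{\text{cross arrivals in }(s,t]}S\;-\;mN(t-s)\Big| .$$
Doob's inequality gives $\mathsf E[\zeta_j]\le C\sqrt{mN}=o(N)$.

Let $\delta=(a/4)/(\lambda+a/4)$. Suppose that $A$ occurs and $\sum_jY_j\le\delta$. Under FIFO, a job's sojourn time at a station equals the workload just after its arrival. So every tagged job reaches every station by time $1+\delta$. Comparing work received with capacity during $(0,1+\delta]$, we find that for every $j$,
$$\mu Y_j\ge(\lambda+a)N+(1+\delta)(mN-\mu)-\zeta_j=aN/2-\zeta_j .$$
If instead $\sum_jY_j>\delta$, then $\mu\sum_jY_j\ge\delta mN$. Combining the two cases on $A$ and taking expectations,
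$$\mu\sum_j\mathsf E[Y_j]\ge c\,mN . \tag{12}$$

The cross traffic makes these backlogs persist. If $V_j(t_j)=Y_j$ with $t_j\in[0,2]$, then for $0\le s\le1$,
$$\mu V_j(t_j+s)\ge\mu Y_j-(\lambda+a/4)Ns-\zeta_j .$$
Integrate over $s\in[0,s_0]$, where $s_0\le1$. By stationarity on $[0,3]$,
$$3\mu\,\mathsf E[V_j(0)]\ge s_0\big(\mu\,\mathsf E[Y_j]-Ns_0-\mathsf E[\zeta_j]\big).$$
For a small constant $s_0$, this and (12) give $\mu\sum_j\mathsf E[V_j(0)]\ge c\,mN$.

Poisson arrivals see time averages, so a cross job waits $\mathsf E[V_j(0)]$ on average. By Little's law, $\mathsf E[Q_j]\ge mN\,\mathsf E[V_j(0)]\ge\frac12\mu\,\mathsf E[V_j(0)]$. The total mean population is therefore at least $c\,mN$, which is of order $K^{3/2}/\log K$. ∎

### 5.3 Arbitrarily light load

To congest a lightly loaded station we need bursts far above the mean rate. We obtain them by using the signal to modulate the travel time of a second stream, so that later jobs catch up with earlier ones. This is the bunching principle of the klystron.

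**Proof of Theorem 2.1 (i).** Choose $\lambda\le\rho$, and use the amplifier with its delays. By Lemma 2.3 and Fatou's lemma, it suffices to construct networks with delays whose loads are at most $\rho$ and whose largest mean queue length is arbitrarily large.

**Step 1: A limiting signal.** The function $\varphi*(\Gamma_N\wedge B)$ takes values in $[0,B]$ and is $B$-Lipschitz. By Theorem 4.1 (iii), $\varphi*(\Gamma_N-B)^+$ tends to zero locally uniformly in probability.

Along a subsequence, therefore, $\varphi*\Gamma_N$ converges in law, locally uniformly, to a stationary $B$-Lipschitz process $\Gamma$ with values in $[0,B]$. By Theorem 4.1 (ii) and (iii), its paths are non-constant with positive probability. We restrict $N$ to this subsequence.

Fix $\kappa>0$ with $2\kappa B\le\min(\rho,4\lambda_0)$. Under any discipline satisfying A2, the mean sojourn time in the M/G/1 queue with arrival rate $\kappa z$ and service law $F$ is
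$$w(z):=1+\frac{\kappa z\,\mathsf E[S^2]}{2(1-\kappa z)},\qquad0\le z\le B .$$
This function is Lipschitz and strictly increasing.

There is a rational $z_0$ such that, with positive probability, $\Gamma$ is non-constant and takes the value $z_0$. By stationarity and recurrence, it then almost surely takes this value at arbitrarily large positive and negative times. So for some $b\in(0,1]$, with positive probability, $[0,b]$ lies in a bounded component of $\{y:\Gamma(y)\ne z_0\}$.

Let $\Phi_x$ be the flow of the equation
$$\frac{dy}{dx}=w(\Gamma(y))-w(z_0). \tag{13}$$
On the event just described, all solutions started in $[0,b]$ converge to the same endpoint of that component. Hence we can fix $x>0$ and $\pi_0>0$ such that
$$\mathsf P\{\Phi_x(b)-\Phi_x(0)<\rho b/16\}\ge\pi_0 . \tag{14}$$

**Step 2: The network.** We choose further parameters in the following order: $R$ large, $\varepsilon$ small, $M$ large, and $N$ large.

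Add $M$ parallel lines, each consisting of $\lfloor x/\varepsilon\rfloor$ stations with mean service time $\varepsilon$. A signal job visits at most one of these stations and then leaves. It visits each given station with probability $\kappa/(\varepsilon N)$. If that station is the $j$th of its line, the job reaches it after a delay $U+U'+(j-1)\varepsilon w(z_0)$, where $U,U'$ are independent and uniform on $(0,1)$. Given the signal, the intensity of signal arrivals at this station is
$$\frac\kappa\varepsilon\,(\varphi*\Gamma_N)\big(t-(j-1)\varepsilon w(z_0)\big). \tag{15}$$

*Probes* arrive as a Poisson process of rate $R$. Each chooses a line at random, visits its stations in order, and then visits a common *final station* with service rate $R/\rho$. Each of these visits is preceded by a delay uniform on $(0,\varepsilon^2)$.

The final station has load $\rho$. The line stations have load $\kappa\lambda+R\varepsilon/M$, which is at most $\rho$ for large $M$.

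Let $t_1=b+xw(B)+1$. Let $E$ be the event that at least $Rb/2$ probes enter during $[0,b]$, and that all of these reach the final station before $t_1$, within an interval of length $\rho b/8$.

**Step 3: An idealized system.** Suppose first that each probe entering during $[0,b]$ has a line to itself. Suppose also that, given $\Gamma$, the signal inputs to the stations are independent Poisson processes with intensities (15), with $\Gamma$ in place of $\varphi*\Gamma_N$.

Condition on $\Gamma$. Write a probe's arrival time at the $j$th station as $y_j+(j-1)\varepsilon w(z_0)$, and its sojourn time there as $\varepsilon W_j$. Then
$$y_{j+1}=y_j+\varepsilon\,(W_j-w(z_0))+O(\varepsilon^2).$$

The input to the $j$th station is independent of the probe's history. Measure time from the probe's arrival in units of $\varepsilon$. The input intensity is then $\kappa\Gamma(y_j+\varepsilon s)$. On $|s|\le\varepsilon^{-1/4}$, this input can be coupled to one of constant intensity $\kappa\Gamma(y_j)$, with failure probability $O(\varepsilon^{1/2})$.

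The busy period containing the probe has a uniformly exponential tail, by the proof of Lemma 3.1 (iii). So, given the probe's history, $W_j$ has a bounded second moment and has mean $w(\Gamma(y_j))+o(1)$, uniformly as $\varepsilon\to0$.

The recursion is thus an Euler scheme for (13), with martingale errors of total variance $O(\varepsilon)$. By the inequalities of Doob and Gronwall, a probe entering at time $y$ reaches the final station at time $\Phi_x(y)+xw(z_0)+o(1)$, in probability. By (14), $\mathsf P(E)\ge3\pi_0/4$ in the idealized system when $R$ is large and $\varepsilon$ is small.

**Step 4: Return to the network.** Fix $R$ and $\varepsilon$. For large $M$, with probability close to one, the probes entering during $[0,t_1]$ take distinct lines. The number of stations on these lines is tight, and the choice of lines is independent of the signal jobs and of the past.

Consider one such station. By Theorem 4.1 (iii) and the maximal inequality, with probability tending to one as $N\to\infty$, the integral of (15) over $(-s,0]$ is at most $2\kappa Bs/\varepsilon$ for all $s\ge1$. By (1), the signal work arriving during $(-s,0]$ is then at most $s/2$ for all $s\ge\ell$, with probability close to one when $\ell$ is large.

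Probes arrive at this station at rate $R/M$. For large $M$, with probability close to one uniformly in $N$, none arrives during $[-\ell,0]$ and none is in transit to it at time $0$. By the maximal inequality, with probability close to one their work during $(-s,0]$ is also at most $s/4$ for all $s\ge1$.

On these events the station is empty at some time in $[-\ell,0]$. It therefore behaves as if started empty at $-\ell$, with no earlier probes. The same truncation is valid in the idealized system.

Given the signal, Le Cam's inequality shows that the inputs to these stations during $[-\ell,t_1]$ are asymptotically independent Poisson processes, in total variation, as $N\to\infty$. Their intensities (15) converge in law, uniformly on this window, to the idealized intensities. Choosing $\ell$, then $M$, then $N$, we obtain $\mathsf P(E)\ge\pi_0/2$ in the actual network.

It remains to count jobs at the final station. By the functional law of large numbers for its service times, when $R$ is large it completes at most $Rb/3$ services in every subinterval of $[0,t_1+1]$ of length $\rho b/4$, with probability at least $1-\pi_0/4$. This bound does not depend on its input.

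If $E$ also occurs, the final station holds at least $Rb/6$ jobs for a time at least $\rho b/8$. By stationarity its mean queue length is at least
$$\frac{\pi_0}4\cdot\frac{\rho b}{8(t_1+1)}\cdot\frac{Rb}6 .$$
The constants $\pi_0$, $b$ and $t_1$ do not depend on $R$, so this is arbitrarily large. ∎

## 6 Conclusions and Future Research

For a fixed feedforward network in heavy traffic, two moments determine the diffusion limit. Uniformly over network size, no finite number of moments determines even the order of magnitude of congestion. Among the laws considered here, a bound on mean queue lengths in terms of the maximal load characterizes the exponential law.

The proof identifies the quantity responsible. The asymmetry $J_{01}-J_{10}$ in (2) enters the response of the network at first order in the frequency. The smoothing produced by service variability enters only at second order. At low frequencies any asymmetry therefore dominates, however small, provided the network is deep enough.

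Several questions are left open.

- At a fixed maximal load, is the *total* mean population at most a constant times the number of stations? Theorem 2.1 (ii) concerns a single queue, and part (iii) uses loads close to one.
- What is the largest exponent possible in Theorem 2.1 (iii)?
- Does the theorem remain true when all stations have the same speed?
- The matrix $J$ can be estimated by simulating a single module. Can it be turned into a practical test of whether a 2-parameter model of a given network is reliable?
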